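# One Noisy Training Run Determines Per-Sample Membership Inference Vulnerability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian linear regression, a point's exposure to membership inference is governed by its leverage and its residual. For deep networks, scores built on this fact are heuristics. We prove that a leverage score governs exposure for every architecture, loss and data distribution when training uses sufficiently noisy gradients. The score is the ridge leverage of a point's gradient trajectory among those of the other training points, and it is computed from one run. The attacker knows the data distribution and sees every iterate. If the noise is calibrated for $(\epsilon,1/2n)$-differential privacy with $\epsilon$ below an absolute constant, then half the expected score equals the point's Kullback–Leibler leakage up to a factor $1+o(1)$. When the score concentrates, it also gives the ROC curve of the optimal attack. The noise condition is sharp up to a constant: with less noise, no method can estimate vulnerability within a constant factor from $O(n)$ records for all distributions, however many shadow models it trains. The main tool is a log-concavity theorem for noisy sums of independent vectors in arbitrary dimension.

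## 1 Introduction

Membership inference attacks (MIAs) succeed far more often on some training points than on others. The standard way to find these points is to train many shadow models [2, 3]. Dorseuil, Atif and Cappé [1] asked whether this retraining can be avoided. They fixed a target, drew the rest of the dataset at random, and solved the case of Gaussian linear regression in terms of leverage and structural error. For deep networks they proposed last-layer surrogates, and noted that their theory does not cover feature learning.

This leaves a basic question open: *is there a quantity, computable from one training run of an arbitrary network, that provably equals a point's vulnerability?*

There are two obstacles. Training is nonconvex and may be chaotic, so its response to the removal of a point cannot be linearized. In addition, the attacker's likelihood averages over all possible values of the other records. This is a non-Gaussian mixture whose dimension may far exceed the sample size.

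For noisy gradient descent we overcome both. At a fixed sequence of iterates, the likelihood is that of a noisy sum of independent vectors, whatever the architecture. We prove that the density of such a sum is log-concave once the noise exceeds the size of a summand by a factor of order $\sqrt{\log n}$. We also show that its log-curvature is a leverage score. The actual training set is a sample from the attacker's posterior, so the auditor can read this curvature from the run.

Section 3 defines the score and treats Gaussian responses, where an exact formula holds at every positive noise level. Section 4 gives the main theorem for arbitrary data and losses, and a certificate against all attacks. Section 5 shows that the noise threshold is sharp. Proofs are in the appendix.

## 2 Related Work

**Per-Sample Attacks and Scores.** Azize and Basu [4] showed that a Mahalanobis distance governs the optimal fixed-target attack on a possibly noisy empirical mean. Their result is asymptotic and assumes independent coordinates. Michel, Basu and Kaufmann [5] study sequences of releases. Leemann, Pawelczyk and Kasneci [6] approximate each averaged gradient by a Gaussian and compose over steps. Gradient uniqueness [7] is a related per-step score. Our theorem makes no Gaussian approximation and lets the same records be reused adaptively. Section 4.4 shows that per-step scores can then be wrong in either direction. The Gram matrix we use is the kernel of TracIn [8].

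**Individual Accounting and Attacker Uncertainty.** Individual privacy accounting [9, 10] certifies a point through the sum of its squared gradient norms. It protects against an attacker who knows all other records. Noiseless and distributional privacy [11, 12] formalize the benefit of the attacker's uncertainty about those records. We compute this benefit to first order for adaptive training. One-run auditing [13] instead gives an aggregate lower bound on leakage.

**Techniques.** We use duplicated variables as in Ginibre [14], the perceptron argument of Novikoff [15], inequalities for log-concave measures [16], and Le Cam's local asymptotics [17]. The scale $\sqrt{\log n}$ is familiar from the smoothing parameter of a lattice [18]. An Ising model with negative semidefinite interaction appears in the proof. Mikulincer and Sohn [19] approximate its covariance in rank one, and Guo, Spielman and Zhang [20] use an Ising model for vector balancing. We prove the estimates we need from scratch.

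## 3 Membership Vulnerability in the Gaussian Response Case

### 3.1 Problem Setup and Notation

A *training procedure* run on a dataset $S$ produces
$$Y_t=\sum_{z'\in S}g_t(Y_{<t},z')+\xi_t,\qquad t=1,\dots,T,\tag{1}$$
where the $\xi_t\sim\mathcal N(0,I_p)$ are independent and the $g_t$ are arbitrary measurable maps. Noisy gradient descent is the case $\theta_{t+1}=\theta_t-\gamma\sigma Y_t$ and $g_t=\nabla\ell(\theta_t,z')/\sigma$, with or without clipping. Momentum and Adam applied to the noisy gradients also fit (1). The initialization is public. Per-record randomness, such as a batch schedule, may be included in the record.

We use the membership game of [1]. A target $z$ is fixed, and $Z_1,\dots,Z_n$ are i.i.d. from a distribution $P$. Under OUT the dataset consists of the $Z_k$. Under IN it also contains $z$. The attacker knows $P$, $z$ and the procedure, and sees the *transcript* $Y=(Y_1,\dots,Y_T)$. Attacks on the final model, including LiRA [3], are special cases.

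Let $\mathrm{TPR}^*(\alpha)$ be the largest true positive rate at false positive rate $\alpha$. Let $\mathrm{Adv}=\max_\alpha(\mathrm{TPR}^*(\alpha)-\alpha)$, which is the total variation distance between the two laws of $Y$.

For $s\in\mathbb R$, let $\mathbb P_s$ denote the experiment in which the target's term in (1) is multiplied by $s$. Thus $\mathbb P_0$ is OUT and $\mathbb P_1$ is IN. Write $p_s$ for the density of $Y$, and put
$$U_s=\partial_s\log p_s,\qquad \mathcal I_s=-\partial_s^2\log p_s .$$
The quantity $\mathcal I_s(Y)$ is the observed Fisher information that the run carries about the target's weight.

The *path gradient* of a record is $\Phi_y(z')=(g_t(y_{<t},z'))_{t\le T}\in\mathbb R^{pT}$. Write $\varphi=\Phi_Y(z)$, $\Phi_k=\Phi_Y(Z_k)$ and $\bar\Phi=\frac1n\sum_k\Phi_k$. Our score is the **path leverage**
$$\hat h=\varphi^\top\Big(I+\sum_{k=1}^n(\Phi_k-\bar\Phi)(\Phi_k-\bar\Phi)^\top\Big)^{-1}\varphi.\tag{2}$$

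It uses only gradients from the run. Let $K$ be the Gram matrix of all $n+1$ path gradients, and let the target have index $i$. Ridge duality gives
$$1+\hat h=\min\Big\{a^\top(I+K)a:\ a_i=1,\ \textstyle\sum_{k\ne i}a_k=0\Big\}.$$
One inversion of $I+K$ therefore scores every training point.

Throughout, $c$ is a sufficiently small absolute constant and $C$ is an absolute constant that may change between occurrences. We write $\pm E$ for a term of absolute value at most $E$, and $\mathsf N$ for the standard normal distribution function.

### 3.2 The Likelihood of a Transcript

The first lemma removes the training dynamics from the problem.

**Lemma 3.1 (Freezing).** *Assume only that the $Z_k$ are independent. For fixed $y$, let $q_y$ be the density of $W=\sum_k\Phi_y(Z_k)+\xi$, where $\xi$ is an independent standard Gaussian. Then*
$$p_s(y)=q_y\big(y-s\Phi_y(z)\big).$$
*The $\mathbb P_s$-law of $(Z_k)$ given $Y=y$ is its law given $W=y-s\Phi_y(z)$.*

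The second converts curvature into a bound on attacks, by the Hölder argument familiar from Rényi differential privacy.

**Lemma 3.2 (Curvature Limits Attacks).** *Let $(p_s)$ be any family of probability densities, and let $v>0$ and $\alpha\in(0,1)$. Suppose that on a set $G$ we have $-\partial_s^2\log p_s\le v$ for all $0\le s\le\sqrt{2\log(1/\alpha)/v}$. Then every attack with false positive rate at most $\alpha$ satisfies*
$$\mathbb P_1(\text{attack says IN},\,G)\le\alpha\, e^{\sqrt{2v\log(1/\alpha)}}.$$

### 3.3 An Exact Formula for Any Network

Train any differentiable network $f_\theta$ by noisy gradient descent on half the squared error, without clipping and with any $\sigma>0$. Suppose the other records have responses $f^*(x_k)+\varepsilon_k$, with independent $\varepsilon_k\sim\mathcal N(0,\tau^2)$. Their inputs $x_k$ are arbitrary and are given to the attacker. Put $J_k=(\nabla f_{\theta_t}(x_k)/\sigma)_{t\le T}$.

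**Proposition 3.3 (Gaussian Responses).** *For every transcript and every $s$,*
$$\mathcal I_s=h_{\rm G}:=\varphi^\top\Big(I+\tau^2\sum_kJ_kJ_k^\top\Big)^{-1}\varphi .$$
*Hence $\log(p_1/p_0)=U_0-h_{\rm G}/2$, and Lemma 3.2 applies with $G=\{h_{\rm G}\le v\}$.*

Consider a linear model and a single gradient taken at the true parameter. For a target with input $x$ and structural error $\varepsilon$, the limit of $h_{\rm G}$ as $\sigma\to0$ is $(\varepsilon^2/\tau^2)\,x^\top(\sum_kx_kx_k^\top)^{-1}x$. This is the product of structural error and leverage identified in [1].

## 4 Generalization to Arbitrary Data and Losses

### 4.1 Log-Concavity of Noisy Sums

For general records, $q_y$ is not Gaussian. The next theorem shows that its curvature nevertheless has the Gaussian form, at every point and in every dimension.

Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^D$ with $|X_k|\le b$, where
$$b^2\log(2n)\le c.\tag{3}$$
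Let $q$ be the density of $W=\sum_kX_k+\xi$. Write $\mathbb E_w$ and $\mathbb P_w$ for conditioning on $W=w$, and let $\Sigma_w$ be the conditional covariance of $X_1$. For a fixed $\varphi\neq0$, define
$$H(w)=\varphi^\top(I+n\Sigma_w)^{-1}\varphi,\qquad \hat H=\varphi^\top\Big(I+\sum_k(X_k-\bar X)(X_k-\bar X)^\top\Big)^{-1}\varphi .$$

**Theorem 4.1 (Curvature of a Noisy Sum).** *Under (3), the following hold for every $w\in\mathbb R^D$.*

*(a) $-\varphi^\top\nabla^2\log q(w)\,\varphi=(1\pm Cb^2)H(w)$. In particular, $q$ is strictly log-concave.*

*(b) $\mathbb E_w|\hat H-H(w)|\le Cb\,H(w)$, and $\mathbb P_w(\hat H\le(1-t)H(w))\le e^{-t^2/(32b^2)}$ for $0<t\le1$.*

*(c) $|\varphi\cdot\nabla(H^{-1/2})(w)|\le Cb$.*

The curvature in (a) is the difference $|\varphi|^2-\mathrm{Var}_w(\varphi\cdot\sum_kX_k)$. It can be smaller than either term by a factor of order $nb^2$, so a relative approximation of the variance would not be enough to obtain it.

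### 4.2 Per-Point Vulnerability under the Optimal Attack

**Assumption A.** For every $y$, we have $|\Phi_y(z')|\le b$ for $P$-almost every $z'$, where $b$ satisfies (3). The target satisfies $|\Phi_y(z)|\le1$.

With gradients clipped to norm one, we may take $b^2=T/\sigma^2$. The classical calibration for $(\epsilon,\delta)$-differential privacy is $\sigma^2=2T\log(1.25/\delta)/\epsilon^2$. For $\delta\le1/(2n)$ it gives $b^2\log(2n)\le\epsilon^2/2$. Assumption A thus holds for private gradient descent with $\epsilon\le\sqrt{2c}$. Nothing is assumed about depth, width, convexity, smoothness, step size or $P$.

**Theorem 4.2 (Main Theorem).** *Under Assumption A, the following hold.*

*(i) **Information in the realized run.** For $s\in\{0,1\}$,*
$$\mathbb E_s\big[\,|\hat h-\mathcal I_s(Y)|\ \big|\ Y\big]\le Cb\,\mathcal I_s(Y).$$

*(ii) **Leakage.***
$$\mathrm{KL}(p_1\|p_0)=\tfrac12(1\pm Cb)\,\mathbb E_1\hat h,\qquad \mathrm{KL}(p_0\|p_1)=\tfrac12(1\pm Cb)\,\mathbb E_0\hat h .$$

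*(iii) **Optimal ROC curve.** Consider any sequence of procedures, distributions and targets with $n\to\infty$. Suppose $\mathbb E_1|\hat h/\mu^2-1|\to0$ for some deterministic $\mu=\mu_n\in(0,1]$. Then, for each $\alpha\in(0,1)$,*
$$\frac{\mathrm{TPR}^*(\alpha)-\alpha}{\mathsf N(\mathsf N^{-1}(\alpha)+\mu)-\alpha}\to1,\qquad \frac{\mathrm{Adv}}{2\mathsf N(\mu/2)-1}\to1 .$$
*The same limits hold in probability with $\mu$ replaced by $\sqrt{\hat h}$.*

The errors are relative, and $b=O((\log n)^{-1/2})$. The theorem therefore measures even a leakage of order $1/n$, far below the worst-case bound $b^2/2$ for a clipped record. The case $s=0$ covers candidate points that were not used in training.

Some concentration hypothesis is needed in (iii). A procedure could use its first noise vector as a coin and ignore the data on heads. The gradients of that run would say nothing about tails. Parts (i) and (ii) need no such hypothesis.

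### 4.3 A Certificate against All Attacks

An upper bound on vulnerability holds without concentration and without Assumption A. Fix any $b$ satisfying (3). Let $\hat h_b$ be the score (2), with the sum and the mean restricted to records having $|\Phi_k|\le b$. Under Assumption A it equals $\hat h$.

**Corollary 4.3 (One-Run Certificate).** *For every procedure (1), distribution $P$, target $z$ and $v\in(0,1]$, every attack with false positive rate at most $\alpha$ satisfies*
$$\mathbb P_1\big(\text{attack says IN},\ \hat h_b\le v\big)\le\alpha\,e^{2\sqrt{v\log(1/\alpha)}}+(2n)^{-10}.$$

### 4.4 Comparison with Other Scores

Individual accounting [9, 10] charges the target $|\varphi|^2$. Under Assumption A,
$$\frac{|\varphi|^2}{1+nb^2}\le\hat h\le|\varphi|^2 .$$
The ratio $|\varphi|^2/\hat h$ measures how much cover the other records provide.

Summing per-step leverages does not give the right answer. Take $T=2$, $p=1$ and $nb^2\to\infty$. Let the other records have path gradients $\pm(b,b)/\sqrt2$ with fair signs. The targets $(b,b)/\sqrt2$ and $(b,-b)/\sqrt2$ have equal gradient norms, and both have per-step leverages close to $1/n$. Their path leverages are about $1/n$ and exactly $b^2$, respectively. The per-step sum overstates the first leakage by a factor of two. It understates the second by a factor of order $nb^2$.

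## 5 Limits of Assessment

Condition (3) cannot be relaxed by more than a constant, even with a different score or unlimited retraining. Call an *auditor* any randomized function of the procedure, the target and $Mn$ independent records from $P$, where $M\ge1$ is fixed. An auditor may train any number of shadow models on these records.

**Theorem 5.1 (Impossibility with Less Noise).** *Let $b^2\log n\ge16\pi^2$ and $n\to\infty$. There are a one-step procedure with all gradients bounded by $b$, a target, and two distributions with the following properties.*

*(a) Under both distributions, $\mathbb E_1|n\hat h-1|\to0$, yet $\mathrm{Adv}\ge n^{-1/4-o(1)}$.*

*(b) Under one of the two, any given auditor misestimates $\mathrm{Adv}$ by a factor of at least $\exp(\frac13(\log n)^{1/3})$, with probability at least $\frac12-o(1)$.*

Among problems where the score concentrates, there is thus a transition at $b^2\asymp1/\log n$. Below it, one run determines the optimal advantage up to a factor $1+o(1)$. Above it, no distribution-free auditor with $O(n)$ records attains any constant factor.

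## 6 Conclusion

The link between leverage and membership vulnerability extends from linear regression to arbitrary networks trained with noisy gradients. The relevant features are gradient trajectories. Their empirical leverage measures the information available to the optimal attacker, and it does so down to the noise level at which distribution-free assessment becomes impossible, up to a constant.

The results have limits. Exactness concerns an attacker who sees all iterates, so for attacks on the final model we obtain only upper bounds. The constant $c$ from our proof is small and does not reach the privacy budgets common in practice. Amplification by subsampling is not captured. We report no experiments.

## Appendix A. Omitted Proofs from Section 3

### A.1 Proof of Lemma 3.1

Given the records, multiply the conditional densities of $Y_1,\dots,Y_T$. The product is the standard Gaussian density evaluated at $y-s\Phi_y(z)-\sum_k\Phi_y(Z_k)$. Averaging over the records gives the first claim. Bayes' formula gives the second. ∎

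### A.2 Proof of Lemma 3.2

Put $L=\log(1/\alpha)$ and $a=\sqrt{2L/v}$. If $a\le1$, the bound exceeds one. Otherwise, on $G$ the function $\log p_s+vs^2/2$ is convex on $[0,a]$, so
$$p_1\le p_0^{1-1/a}\,p_a^{1/a}\,e^{v(a-1)/2}.$$
By Hölder's inequality, the probability is at most $\alpha^{1-1/a}e^{va/2}=\alpha e^{\sqrt{2vL}}$. ∎

### A.3 Proof of Proposition 3.3

For a fixed transcript, the path gradient of record $k$ is a deterministic vector minus $\varepsilon_kJ_k$. Hence $q_y$ is Gaussian with covariance $I+\tau^2\sum_kJ_kJ_k^\top$. Apply Lemma 3.1. ∎

## Appendix B. Omitted Proofs from Section 4

We use two classical facts.

* **Prékopa–Leindler** [16]. If nonnegative measurable functions satisfy $F_3(\frac{x+x'}2)\ge\sqrt{F_1(x)F_2(x')}$ for all $x,x'$, then $\int F_3\ge\sqrt{\int F_1\int F_2}$.
* **Cramér–Rao and Brascamp–Lieb** [16]. Let a density be proportional to $e^{-\Psi}$, where $\Psi$ is $C^2$ with bounded Hessian and $\nabla^2\Psi\succeq A\succ0$. Then $(\mathbb E\nabla^2\Psi)^{-1}\preceq\mathrm{Cov}\preceq A^{-1}$.

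If $A\succeq I$ and $\Psi$ is even, applying the upper bound to linear tilts gives $\mathbb Ee^{x\cdot\omega}\le e^{|x|^2/2}$ for a sample $\omega$.

### B.1 A Lemma on Random Signs

**Lemma B.1.** *Let $V$ have columns $v_1,\dots,v_n\in\mathbb R^D$ with $|v_k|^2\le\eta:=2b^2$, where $b$ satisfies (3). Let $\nu(\sigma)\propto e^{-|V\sigma|^2/2}$ on $\{\pm1\}^n$, and put $J=\varphi^\top(I+VV^\top)^{-1}\varphi$. For all $\varphi\in\mathbb R^D$ and $a\in\mathbb R^n$,*
$$|\varphi|^2-\mathbb E_\nu(\varphi\cdot V\sigma)^2=(1\pm Cb^2)J,\tag{4}$$
$$\mathbb E_\nu(a\cdot\sigma)^2\le2|a|^2,\qquad |\mathbb E_\nu(a\cdot\sigma)(\varphi\cdot V\sigma)|\le2|a|\sqrt J.\tag{5}$$

*Proof.* Normalize $|\varphi|=|a|=1$, so that $1/(2n)\le J\le1$.

**Step 1: a log-concave reference measure.** Let $r=1/10$. Define an even function $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(t)=\sec^2\min(|t|,r)$. Then $\psi=-\log\cos$ on $[-r,r]$, and $1\le\psi''(t)\le\min(1.02,\,1+2t^2)$. Moreover,
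$$e^{-\psi(t)}\ge\max(|\cos t|,\,1/5)\qquad\text{for }|t|\le\pi/2+r.\tag{6}$$
Indeed, $\psi(t)\le0.51t^2<\log5$ on this interval. For $|t|<\pi/2$ we have $\psi\le-\log\cos$, and on the rest of the interval $|\cos t|\le r$.

For $\omega\in\mathbb R^D$, put
$$t_k=v_k\cdot\omega,\qquad \Psi(\omega)=\tfrac12|\omega|^2+\sum_k\psi(t_k),\qquad N_0=\int e^{-\Psi}.$$
Let $\lambda$ have density $e^{-\Psi}/N_0$. It is even, and $\nabla^2\Psi\succeq I+VV^\top$. Hence $\mathbb E_\lambda t_k^2\le\eta$, and so $\mathbb E_\lambda\nabla^2\Psi\preceq(1+2\eta)(I+VV^\top)$. Therefore
$$J/(1+2\eta)\le\mathbb E_\lambda(\varphi\cdot\omega)^2\le J.\tag{7}$$
The set $\mathcal C=\{\max_k|t_k|\le r\}$ satisfies $\lambda(\mathcal C^c)\le2ne^{-r^2/(2\eta)}$.

**Step 2: Fourier representation.** Let $M_0,\dots,M_3$ be the averages over uniform $\sigma$ of $(2\pi)^{D/2}e^{-|V\sigma|^2/2}$ multiplied, respectively, by
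$$1,\qquad 1-(\varphi\cdot V\sigma)^2,\qquad (a\cdot\sigma)(\varphi\cdot V\sigma),\qquad (a\cdot\sigma)^2 .$$
Use the identity $(2\pi)^{D/2}e^{-|x|^2/2}=\int e^{i\omega\cdot x-|\omega|^2/2}d\omega$ and its first two derivatives in direction $\varphi$. It gives $M_j=\int e^{-|\omega|^2/2}m_j(\omega)\,d\omega$, where
$$m_0=\prod_k\cos t_k,\qquad m_1=(\varphi\cdot\omega)^2m_0,\qquad m_2=(\varphi\cdot\omega)\Big(\sum_ka_k\tan t_k\Big)m_0,$$
$$m_3=\Big[\sum_ka_k^2\sec^2t_k-\Big(\sum_ka_k\tan t_k\Big)^2\Big]m_0 .$$
The singularities are removable. Expanding the sums and using $(\sum_k|a_k|)^2\le n$ gives
$$|m_j|\le n\,(e^{\varphi\cdot\omega}+e^{-\varphi\cdot\omega})\,m_*,\qquad m_*:=\max_{|\mathcal A|\le2}\prod_{k\notin\mathcal A}|\cos t_k|.\tag{8}$$

Put $A=\sum_ka_k\psi'(t_k)$ and $B=\sum_ka_k^2\psi''(t_k)$. On $\mathcal C$ we have $e^{-|\omega|^2/2}m_j=e^{-\Psi}f_j$, with
$$(f_0,f_1,f_2,f_3)=\big(1,\ (\varphi\cdot\omega)^2,\ (\varphi\cdot\omega)A,\ B-A^2\big).$$

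**Step 3: the complement of $\mathcal C$ is negligible.** Given $\omega\notin\mathcal C$, start from $u=0$. While some $k$ has $|v_k\cdot(\omega-u)|>r$, add $(r/\eta)\,\mathrm{sign}(v_k\cdot(\omega-u))\,v_k$ to $u$. Each update decreases $|\omega-u|^2$ by at least $r^2/\eta$. The process therefore stops after some $l\ge1$ updates, and $\omega$ then lies in
$$\mathcal K_{l,u}=\Big\{\omega:\ \max_k|v_k\cdot(\omega-u)|\le r,\quad |\omega|^2-|\omega-u|^2\ge lr^2/\eta\Big\}.$$
The last constraint is linear in $\omega$, so this set is convex. Its points satisfy $|\omega|^2\ge lr^2/\eta$. For each $l$ there are at most $(2n)^l$ possible values of $u$.

Fix one such set, and let $d_k\in\pi\mathbb Z$ be nearest to $v_k\cdot u$. On the set, $|t_k-d_k|\le\pi/2+r$. So (6) gives $m_*\le25\exp(-\sum_k\psi(t_k-d_k))$ there. Define
$$F(\omega)=\mathbf 1_{\mathcal K_{l,u}}(\omega)\exp\Big(\varphi\cdot\omega-\tfrac12|\omega|^2-\sum_k\psi(v_k\cdot\omega-d_k)\Big).$$
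Take $\omega,\omega'\in\mathcal K_{l,u}$, and let $x\in\mathcal K_{l,u}$ be their midpoint. The parallelogram law and the evenness and convexity of $\psi$ give
$$\sqrt{F(\omega)F(\omega')}\le e^{\varphi\cdot x-|x|^2/2}\,e^{-\Psi((\omega-\omega')/2)}\le e^{1-lr^2/(4\eta)}\,e^{-\Psi((\omega-\omega')/2)}.$$
The second inequality uses $|x|\le1+|x|^2/4$. Prékopa–Leindler, applied to $F$ and $F(-\,\cdot)$, yields
$$\int F\le e^{1-lr^2/(4\eta)}N_0 .$$
The same holds with $-\varphi$ in place of $\varphi$. Summing over the sets and using (8) and (3),
$$\int_{\mathcal C^c}e^{-|\omega|^2/2}|m_j|\le CnN_0\sum_{l\ge1}\big(2ne^{-r^2/(4\eta)}\big)^l\le Cn^2e^{-r^2/(4\eta)}N_0 .$$

**Step 4: conclusion.** Sub-Gaussianity and $|\psi'(t)|\le2|t|$ give $\|f_j\|_{L^2(\lambda)}\le Cn$. By Cauchy–Schwarz, $\mathbb E_\lambda[|f_j|;\mathcal C^c]\le Cn^2e^{-r^2/(4\eta)}$. Thus
$$M_j/N_0=\mathbb E_\lambda f_j\pm\zeta,\qquad \zeta=Cn^2e^{-r^2/(4\eta)}\le\eta/(2n)\le\eta J,$$
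provided $c$ is small.

Now (7) gives $M_1/M_0=(1\pm C\eta)J$, which is (4). Since $B\le1.02$, we have $M_3/M_0\le2$. Since $M_3\ge0$, we also have $\mathbb E_\lambda A^2\le1.02+\zeta$. Cauchy–Schwarz and (7) then give $|M_2|/M_0\le2\sqrt J$. ∎

### B.2 Proof of Theorem 4.1

Fix $w$. Write $H=H(w)$, $\Sigma=\Sigma_w$ and $S=\sum_kX_k$. The posterior has density proportional to $e^{-|w-S|^2/2}$ with respect to the product law. In particular, it is exchangeable.

**Two copies.** Let $X,X'$ be independent posterior samples, and put $v_k=(X_k-X_k')/\sqrt2$. Then $|v_k|^2\le2b^2$. The joint density of the two samples is proportional to
$$\exp\big(-\tfrac14|2w-S-S'|^2\big)\exp\Big(-\tfrac12\Big|\sum_kv_k\Big|^2\Big).$$
Swapping $X_k$ and $X_k'$ preserves the product law and the first factor, and it changes the sign of $v_k$. Average over all $2^n$ swaps. For bounded functions $f_k,\tilde f_k$, this gives
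$$\mathrm{Cov}_w\Big(\sum_kf_k(X_k),\sum_k\tilde f_k(X_k)\Big)=\mathbb E\,\mathbb E_\nu[(a\cdot\sigma)(\tilde a\cdot\sigma)].\tag{9}$$
Here $a_k=(f_k(X_k)-f_k(X_k'))/\sqrt2$, the vector $\tilde a$ is defined likewise, and $\nu$ is the measure of Lemma B.1. By (5),
$$\mathrm{Var}_w\Big(\sum_kf_k(X_k)\Big)\le2\sum_k\mathrm{Var}_wf_k(X_k).\tag{10}$$
Summing over coordinates extends (10) to vector-valued functions.

**Comparing leverages.** Let $u=(I+n\Sigma)^{-1}\varphi$, so that $H=|u|^2+nu^\top\Sigma u$. For a matrix $A\succeq0$, put $e_A=(A-n\Sigma)u$. Since $\varphi=(I+A)u-e_A$,
$$\varphi^\top(I+A)^{-1}\varphi=H-u\cdot e_A+e_A^\top(I+A)^{-1}e_A.\tag{11}$$

Let $\tilde X_k=X_k-\mathbb E_wX_1$, so $|\tilde X_k|\le2b$. Consider the three vectors
$$\sum_k\tilde X_k(\tilde X_k\cdot u)-n\Sigma u,\qquad \Big(\frac1n\sum_k\tilde X_k\Big)\sum_k\tilde X_k\cdot u,\qquad \sum_k\tilde X_k(\tilde X_k'\cdot u).$$
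By (10), each has second moment at most $8b^2nu^\top\Sigma u\le8b^2H$. For the third, condition on $X$ before applying (10).

When $A=VV^\top$ or $A=\sum_k(X_k-\bar X)(X_k-\bar X)^\top$, the vector $e_A$ is a fixed linear combination of these three and their versions with $X$ and $X'$ exchanged. In both cases,
$$\mathbb E|e_A|^2\le Cb^2H.\tag{12}$$

**Part (a).** Differentiation gives $-\nabla^2\log q(w)=I-\mathrm{Cov}_w(S)$. By (9) and (4), its quadratic form at $\varphi$ is $(1\pm Cb^2)\mathbb EJ$. For $A=VV^\top$ we have $\mathbb Ee_A=0$. Hence (11) and (12) give $H\le\mathbb EJ\le(1+Cb^2)H$.

**Part (b).** The first bound follows from (11), (12) and $|u|^2\le H$.

For the second, put $f(X_k)=(u\cdot\tilde X_k)^2$ and $F=\sum_kf(X_k)$. Then $0\le f\le4b^2H$ and $\mathbb E_wF\le H$. Empirical centering only decreases a sum of squares, so (11) gives $\hat H\ge H-(F-\mathbb E_wF)$.

Tilting the posterior by $e^{\kappa F}$ produces the posterior for another law of $X_1$ with the same support. So (10) still applies. The tilted mean $m(\kappa)$ of $F$ therefore satisfies $m'\le8b^2Hm$. For $0\le8b^2H\kappa\le1$, this gives $m(\kappa)-m(0)\le16b^2H^2\kappa$, and hence
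$$\log\mathbb E_we^{\kappa(F-\mathbb E_wF)}\le8b^2H^2\kappa^2 .$$
Apply Markov's inequality with $\kappa=t/(16b^2H)$.

**Part (c).** Differentiating the inverse matrix gives $\varphi\cdot\nabla H=-\mathrm{Cov}_w(F,\varphi\cdot S)$. By (9), (5) and Cauchy–Schwarz,
$$|\varphi\cdot\nabla H|\le2\sqrt{n\,\mathbb E_wf(X_1)^2}\,\sqrt{\mathbb EJ}\le CbH^{3/2}.$$
This is equivalent to (c). ∎

### B.3 Proof of Theorem 4.2(i) and (ii)

For each $y$, apply Theorem 4.1 with $X_k=\Phi_y(Z_k)$ and $\varphi=\Phi_y(z)$. Set $h_s(y)=H(y-s\varphi)$. If $\varphi=0$, all leverages and curvatures vanish. Otherwise Lemma 3.1 gives, for all real $s$,
$$\mathcal I_s=(1\pm Cb^2)h_s,\qquad |\partial_sh_s^{-1/2}|\le Cb,\qquad \mathbb E_s\big[|\hat h-h_s|\,\big|\,Y\big]\le Cb\,h_s.\tag{13}$$
This proves (i).

Since $h_s\le|\varphi|^2\le1$, (13) implies $|\partial_s\log h_s|\le Cb$. Also $U_s=\mathbb E_s[\sum_tg_t(Y_{<t},z)\cdot\xi_t\mid Y]$, which has mean zero because $\xi_t$ is independent of $Y_{<t}$. Taylor's formula gives
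$$\log\frac{p_1}{p_0}=U_1+\int_0^1s\,\mathcal I_s\,ds=U_0-\int_0^1(1-s)\,\mathcal I_s\,ds.\tag{14}$$
Take $\mathbb E_1$ in the first expression and $\mathbb E_0$ in the second, and use (13). This proves (ii). ∎

### B.4 Proof of Theorem 4.2(iii)

By (13), $h_1/\mu^2\to1$ in $L^1(\mathbb P_1)$. The first three steps show that $\Xi=U_1/\mu$ converges in law to $\mathcal N(0,1)$ under $\mathbb P_1$.

**Step 1: comparison with a population leverage.** Define $\bar h(y)=\varphi^\top(I+n\,\mathrm{Cov}_P\Phi_y)^{-1}\varphi$. We claim that, for every $s$,
$$\mathbb P_s\big(\bar h/2\le h_s\le2\bar h\big)\ge1-C/n.\tag{15}$$

Compare the run with one in which $Z_1$ is replaced by a fresh record. Given all records, the likelihood ratio is $e^{\Delta\cdot\xi-|\Delta|^2/2}$, where $\Delta$ is predictable and $|\Delta|\le2b$. Its moment of any order $k\notin(0,1)$ is at most $e^{2k(k-1)b^2}$.

By Jensen's inequality, the same bound holds for the density $R$ of $(Y,Z_1)$ with respect to the product of its marginals. Take $k=\pm1/(8b^2)$. The event $R\notin[\frac12,2]$ then has probability at most $Ce^{-1/(20b^2)}\le C/n^2$ under both the joint and the product law.

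The posterior law of $Z_1$ is $R(y,\cdot)P$. By Markov's inequality, outside a set of transcripts of probability $C/n$, the set $\{R(y,\cdot)\notin[\frac12,2]\}$ has mass at most $1/n$ under both $P$ and the posterior. For such a transcript and a unit vector $u$, the variance of $u\cdot\Phi_y$ under either law is at most twice its variance under the other, plus $4b^2/n$. As $4b^2\le1$, (15) follows.

**Step 2: stopping.** Let $\bar h^{(t)}$ be $\bar h$ computed from the first $t$ blocks of the path gradients. It depends only on $y_{<t}$. It is nondecreasing in $t$, because $x^\top A^{-1}x=\max_u(2u\cdot x-u^\top Au)$.

Replace $g_t$ by $g_t\mathbf 1\{\bar h^{(t)}\le4\mu^2\}$. The new procedure satisfies Assumption A, and its population leverage never exceeds $4\mu^2$. On transcripts whose original population leverage is at most $4\mu^2$, none of the densities $p_s$ changes. By (15), these transcripts have $\mathbb P_1$-probability tending to one.

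It therefore suffices to prove the limit for the stopped procedure. For that procedure, (15) gives $\mathbb P_s(h_s\le8\mu^2)\to1$ uniformly in $s$.

**Step 3: the Gaussian limit.** Fix $t\in\mathbb R$ and set $s=1+t/\mu$. Since $b\to0$, (13) shows that for large $n$, on $\{h_s\le8\mu^2\}$, we have $\mathcal I_{s'}\le10\mu^2$ whenever $|s'-s|\le(|t|+1)/\mu$. On this event,
$$e^{|U_s|/\mu}\le e^5\,\frac{p_{s+1/\mu}+p_{s-1/\mu}}{p_s},\qquad \log\frac{p_s}{p_1}\le\frac{|t|\,|U_s|}{\mu}+5t^2 .$$
The first inequality shows that $U_s/\mu$ is tight under $\mathbb P_s$. The second then shows that $p_s/p_1$ is bounded in $\mathbb P_s$-probability. So events of vanishing $\mathbb P_1$-probability have vanishing $\mathbb P_s$-probability.

Choose $\delta_n\to0$ slowly enough that $G=\{|h_1/\mu^2-1|\le\delta_n\}$ has $\mathbb P_1(G)\to1$. On $G$, (13) gives $\log(p_s/p_1)=t\Xi-t^2/2+o(1)$ uniformly. Hence
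$$\mathbb E_1[e^{t\Xi};G]=e^{t^2/2+o(1)}\,\mathbb P_s(G)\to e^{t^2/2}.$$
This holds for every $t$, so $\Xi$ converges in law to $\mathcal N(0,1)$.

**Step 4: the optimal test.** Return to the original procedure. By (13) and (14),
$$\Lambda:=p_0/p_1=\exp\big(-\mu\Xi-\mu^2/2+o_{\mathbb P_1}(\mu^2)\big).$$
Pass to a subsequence along which $\mu$ converges.

If the limit is positive, $\Lambda$ converges in law to the likelihood ratio of a Gaussian shift. The limit has mean one, so $\Lambda$ is uniformly integrable. The Neyman–Pearson lemma gives both claims.

If $\mu\to0$, then $(1-\Lambda)/\mu$ converges in law to $\mathcal N(0,1)$. It is also uniformly integrable. Indeed, (ii) gives $\mathbb E_1(1-\sqrt\Lambda)^2\le\mathrm{KL}(p_1\|p_0)\le C\mu^2$, so for every event $E$,
$$\mathbb E_1[|1-\Lambda|;E]\le C\mu\sqrt{\mathbb P_0(E)+\mathbb P_1(E)}\le C\mu\sqrt{2\mathbb P_1(E)+C\mu}.$$
A test $\chi$ of size $\alpha$ has $\mathrm{TPR}-\alpha=\mathbb E_1[\chi(1-\Lambda)]$ and $\mathbb E_1\chi=\alpha+o(1)$. The optimal test thresholds $\Lambda$. Thus
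$$\frac{\mathrm{TPR}^*(\alpha)-\alpha}{\mu}\to\mathsf N'(\mathsf N^{-1}(\alpha)),\qquad \frac{\mathrm{Adv}}\mu=\frac{\mathbb E_1|1-\Lambda|}{2\mu}\to\frac1{\sqrt{2\pi}} .$$
These are the claimed limits. The last assertion of (iii) follows from $\sqrt{\hat h}/\mu\to1$ in probability. ∎

### B.5 Proof of Corollary 4.3

Also give the attacker the set $\mathcal A=\{k:|\Phi_k|>b\}$ and the records $(Z_k)_{k\in\mathcal A}$. As in Lemma 3.1, the density of this enlarged observation is a factor independent of $s$ times
$$q\Big(y-s\varphi-\sum_{k\in\mathcal A}\Phi_y(z_k)\Big).$$
Here $q$ is the density of a standard Gaussian plus $n-|\mathcal A|$ independent copies of $\Phi_y(Z)$ conditioned on $|\Phi_y(Z)|\le b$. The unrevealed records follow the corresponding posterior. Theorem 4.1 applies with $\hat H=\hat h_b$, trivially so if no record remains.

Define $h_s$ as in B.3 for this observation, and let $G=\{h_1\le5v/4\}$. By Theorem 4.1(b),
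$$\mathbb P_1(\hat h_b\le v,\,G^c)\le e^{-1/(800b^2)}\le(2n)^{-20}.$$

Suppose first that $\alpha\ge\alpha_0:=(2n)^{-40}$. For $0\le s\le\sqrt{\log(1/\alpha)/v}$, condition (3) gives $b|s-1|\sqrt v\le\sqrt{40c}$. For small $c$, Theorem 4.1(a) and (c) then give $\mathcal I_s\le2v$ on $G$. Lemma 3.2, applied with $2v$, bounds the contribution of $G$ by $\alpha e^{2\sqrt{v\log(1/\alpha)}}$.

If $\alpha<\alpha_0$, use the bound at $\alpha_0$, which is at most $(2n)^{-20}$. ∎

## Appendix C. Omitted Proof from Section 5

Let $a=4\pi/\sqrt{\log n}$, so that $a\le b$ and $e^{-2\pi^2/a^2}=n^{-1/8}$. Take records in $[0,a]$, with $T=p=1$, $g_1(z')=z'$ and target $z=a/2$. For $0<\kappa\le\frac14\log n$, let
$$P_\kappa=(1-\kappa/n)\,\mathrm{Unif}\{0,a\}+(\kappa/n)\,\mathrm{Unif}[0,a].$$

**The score.** By Hoeffding's inequality, $\sum_k(Z_k-\bar Z)^2=(1+o(1))na^2/4$ outside an event of probability $o(1/n)$. For large $n$ we always have $\hat h\le1$. Hence $n\hat h\to1$ in $L^1$.

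**Lower bound on the advantage.** Put $V_\kappa=(1-\kappa/n)^n\,n^{-1/8}$. Independence gives $\mathbb E_0\cos(2\pi Y/a)=V_\kappa$ and $\mathbb E_1\cos(2\pi Y/a)=-V_\kappa$. Hence $\mathrm{Adv}\ge V_\kappa$.

**Upper bound on the advantage.** Condition on the number $N$ of records drawn from the continuous component. Under OUT, $Y=aB+R$. Here $B\sim\mathrm{Bin}(n-N,\frac12)$, and $R$ is independent of $B$ and equals $\xi_1$ plus $N$ uniform variables. Under IN, $Y=aB'+R'+a/2$, where $(B',R')$ has the same law as $(B,R)$.

Couple $R$ and $R'+a/2$ so that they agree modulo $a$ with maximal probability. If $N\ge1$, both residues are uniform and the coupling always succeeds. If $N=0$, the Fourier series of the wrapped Gaussian shows that it fails with probability at most $Ce^{-2\pi^2/a^2}$.

On success the two variables differ by $aj$, where $j$ is an integer with $|j|\le(|R|+|R'|)/a+1$. For $N\le n/2$, shifting $B$ by $j$ changes its law by at most $C|j|/\sqrt n$ in total variation. Finally, $\mathbb P(N>n/2)\le2\kappa/n$. Altogether,
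$$\mathrm{Adv}\le CV_\kappa+C(\log n)/\sqrt n\le CV_\kappa,$$
since $V_\kappa\ge\frac12n^{-3/8}$ for large $n$.

**Two indistinguishable distributions.** Take $\kappa=\frac18\log n$ and $\kappa'=\kappa+(\log n)^{1/3}$. Both advantages are $n^{-1/4-o(1)}$, which proves (a). Their ratio is at least $C^{-1}\exp((\log n)^{1/3})$. On the other hand,
$$\mathrm{KL}\big(P_{\kappa'}^{\otimes Mn}\,\big\|\,P_\kappa^{\otimes Mn}\big)\le Mn\,\chi^2(P_{\kappa'}\|P_\kappa)\le\frac{2M(\kappa'-\kappa)^2}{\kappa}\to0 .$$
So the two laws of any auditor's output are at total variation distance $o(1)$. For large $n$, no number lies within a factor $\exp(\frac13(\log n)^{1/3})$ of both advantages. The two success probabilities therefore sum to at most $1+o(1)$, which proves (b). ∎
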